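# The Exact Order of Accelerated Conjugate Direction Methods and the Best Mixture of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods of Best and Ritter for linearly constrained minimization mix conjugate direction steps and accelerating steps according to a freely chosen policy. We assume uniform convexity, a locally Lipschitz Hessian, and a nondegenerate solution lying on a face of dimension $q\ge2$. The worst-case order of every policy, periodic or not, is shown to be the growth rate of an integer recursion. One problem, cubic near its solution, is worst for all policies at once. The best policy is found explicitly, both for the original stepsize and for exact line searches on the conjugate direction steps. Alternation is never best, and as $q\to\infty$ the logarithm of its R-order is only half the optimal value. With the original stepsize, no policy is superlinear at every step on all $C^\infty$ problems.

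**1. Introduction.** In [4] Best and Ritter minimize a function under linear inequality constraints using two kinds of steps. A *regular* step renews one of $q$ approximately conjugate directions, where $q$ is the dimension of the optimal face. An *accelerating* step moves along all of them at once. The method develops those of [1], [3] and [8], and admits any policy with infinitely many regular steps.

Two policies are singled out in [4]. A cycle of $q$ regular steps with exact line searches and one accelerating step converges cubically. Alternation is two-step superlinear, and is superlinear at every step under an additional hypothesis on the iterates. On the strength of the last result, alternation was chosen for the computations in [4]. These theorems bound the error only from above, so they do not decide which policy is fastest.

We decide this question. Theorems 1 and 2 give matching upper and lower bounds on the logarithm of the error for every policy, under Assumption I below. Theorem 3 finds the best policy for every ratio between the costs of the two kinds of steps. When iterations are counted, the best R-orders are

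$$
\max_{m\ge0}\left(\frac{m+1+\sqrt{(m+1)^2+4}}{2}\right)^{1/(q+m)}
\quad\text{and}\quad
\max\Big\{\theta,\ \max_{m\ge1}(m+2)^{1/(q+m)}\Big\},
$$

where $\theta>1$ solves $\theta^q=\theta+1$. The first is for the stepsize of [4], and the second for exact line searches on regular steps. Choosing the kinds of steps adaptively cannot improve either number. Theorem 4 gives the exact order of alternation. It exceeds the orders implied by [4], but is never optimal. Theorem 5 shows that the additional hypothesis for superlinear convergence at every step cannot be deleted, and that no change of policy restores this conclusion.

The closest earlier work on optimizing such a cycle is that of Brent [5]. The orders per cycle in the first formula are those of his secant methods, and the orders $m+2$ are those of Shamanskii's method [9]. The idea of choosing $m$ to maximize the order per unit of work is also in [5]. Those schemes are periodic and renew a whole matrix at once. Here the directions are renewed one at a time, the interleaving is arbitrary, and the attained order is shown to be unimprovable within the class. Smooth local corrections of a quadratic, used in Section 7, are a standard device; see [6] and [10] for recent applications to BFGS.

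**2. Notation, Statement of the Problem.** We minimize $F$ over a polyhedron in $\mathbb R^n$. The gradient is $g$, the Hessian is $G$, and a prime denotes transposition.

*Assumption I.* $F$ is twice continuously differentiable, and the eigenvalues of $G(x)$ lie in a fixed interval $[\mu,\eta]$ with $\mu>0$. Near the minimizer $z$, $G$ is Lipschitz continuous. The $p$ constraints active at $z$ have independent gradients and nonzero multipliers, and $q=n-p\ge2$.

A *policy* is an infinite set $J\subset\{0,1,2,\dots\}$, the set of regular iterations. By [4, Theorem 1, Proposition 2, Lemmas 5 and 6], a nonterminating sequence generated by the algorithm converges to $z$ with decreasing function values. From some iteration on it lies in the optimal face and is generated as follows.

Use orthonormal coordinates in the face with origin $z$, and project gradients onto the face. At iteration $j$ we have a point $x=x_j$ and a basis $d_1,\dots,d_q$, listed from oldest to newest. Let $c_1,\dots,c_q$ be the dual basis, so that $d_i'c_k=\delta_{ik}$. Put

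$$\hat c_i=c_i/\|c_i\|,\qquad v_i=\hat c_i'g,$$

and let $\bar k$ maximize $|v_i|$. A superscript $+$ refers to iteration $j+1$.

*Accelerating step* ($j\notin J$). Set $x^+=x-\sum_i v_ic_i$ and keep the basis.

*Regular step* ($j\in J$). Let $\beta>0$ be the fixed parameter of the algorithm. If $|v_1|>\beta v_{\bar k}^2$, the step is *ordinary* and $s=v_1c_1$. Otherwise it is *safeguarded* and

$$s=(c_1\operatorname{sign}v_1+v_{\bar k}c_{\bar k})\,|v_{\bar k}|,$$

where $\operatorname{sign}0$ may be either $1$ or $-1$. Set $x^+=x-\sigma s$, delete $d_1$, and append $(g-g^+)/\|\sigma s\|$ to the basis.

We consider two rules for the stepsize $\sigma$ of a regular step.

- *Rule U* is that of the algorithm in [4]. It takes $\sigma=1$ in an ordinary step, and $\sigma=|v_1/v_{\bar k}|+|v_{\bar k}|\,\|c_{\bar k}\|/\|c_1\|$ in a safeguarded step.
- *Rule E* is that of [4, Corollary to Theorem 5]. It takes the $\sigma$ which minimizes $F(x-\sigma s)$.

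Put $\chi=1$ under Rule U and $\chi=0$ under Rule E.

A *run* is a sequence $x_j\to z$, $x_j\ne z$, with decreasing function values, which is generated in this way for all large $j$ on a problem satisfying Assumption I. Let an accelerating step cost $1$ and a regular step cost $w>0$. Let $T_j$ be the cost of iterations $0,\dots,j-1$. The *order* of a run is

$$\liminf_{j\to\infty}\big|\ln\|x_j-z\|\big|^{1/T_j}.$$

For $w=1$ this is the R-order [7]. For fixed $q$, $w$ and stepsize rule, let $\rho(J)$ be the infimum of the orders of all runs with policy $J$. Our problem is to compute $\rho(J)$ and to maximize it.

**3. General Description of the Error Recursion.** We follow the coordinates $y_i=d_i'x$ of the error $x=\sum y_ic_i$. For a symmetric matrix $H$ put

$$M_{ik}(H)=\delta_{ik}-\hat c_i'Hc_k .$$

Let $\bar G$ be the mean of $G$ over the segment $[0,x]$. Since $g=\bar Gx$,

$$v_i=y_i-\sum_kM_{ik}(\bar G)y_k. \tag{1}$$

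An accelerating step therefore gives

$$y_i^+=\sum_kM_{ik}(\bar G)y_k. \tag{2}$$

In a regular step, let $H$ be the mean of $G$ over $[x,x^+]$. The signs of the basis vectors do not affect the steps. We may therefore write the appended vector as $Hu$, where $u$ is a unit vector parallel to the step and $u=\hat c_1$ in an ordinary step. The new coordinate is

$$y_*=(Hu)'x^+=u'g^++u'(H-\bar G^+)x^+. \tag{3}$$

An ordinary step leaves $y_2,\dots,y_q$ unchanged, apart from renumbering, and satisfies

$$u'g^+=\chi M_{11}(H)v_1. \tag{4}$$

By symmetry of the Hessian, the size of $M_{ik}$ will be governed by the *newer* of $d_i$ and $d_k$. This leads to the following recursion. The integer $a_i$ will be the exponent of $|y_i|$, and $b_i$ the exponent of the error at the time $d_i$ was created.

Start at $j=0$ with $q$ pairs $(a_i,b_i)=(1,1)$. At iteration $j$ put

$$N=N_j=\min_ia_i,\qquad \bar N=\min_{i\ge2}a_i .$$

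If $j\notin J$, keep the $b_i$ and set

$$a_i^+=\min_k\,\big(a_k+b_{\max(i,k)}\big). \tag{5}$$

If $j\in J$, delete the first pair and append $(a_*,N)$, where

$$a_*=\begin{cases}\min\{N+\bar N,\ a_1+b_1\}&\text{under Rule U},\\ N+\bar N&\text{under Rule E}.\end{cases} \tag{6}$$

Both maps are monotone and positively homogeneous. Hence any other positive initial values change $N_j$ only by a factor bounded above and away from zero.

LEMMA 1. (a) *The sequence $N_j$ is nondecreasing. At each iteration,*

$$b_1\le\dots\le b_q\le N,\qquad a_i\le2N,\qquad a_i\le a_k+b_k\quad(i<k).$$

(b) *Under Rule E, $a_1\le\dots\le a_q$. An accelerating step gives $a_i^+=N+b_i$, and a regular step appends $(N_j+N_{j+1},N_j)$.*

*Proof.* (a) Use induction. In (5), $a_i^+$ is nondecreasing in $i$ and lies between $N$ and $N+b_q\le2N$, which gives all the assertions. In (6), $N\le a_*\le2\bar N$. Thus $N^+=\min\{a_*,\bar N\}\ge N$ and $a_*\le2N^+$. The inequalities involving the new pair follow from $a_i\le2N\le a_*+N$.

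(b) The ordering is preserved by (5), and by (6) because $a_*\ge2N\ge a_q$. Hence the minimum in (5) is attained at $k=1$, and $N^+=\bar N$ in a regular step. ∎

**4. An Upper Bound on the Error.** The next lemma is a form of [4, Theorem 2], combined with symmetry. We include the proof because we need to know what the constants depend on.

LEMMA 2. *Let $d_i=H_iu_i$, where the $u_i$ are unit vectors and the $H_i$ are symmetric with eigenvalues in $[\mu,\eta]$. Let $\varepsilon_1\ge\dots\ge\varepsilon_q>0$, and suppose that*

$$\|H_i-H_k\|\le K\varepsilon_i,\qquad |d_i'u_k|\le K\varepsilon_k\qquad(i<k).$$

*If $\varepsilon_1$ is sufficiently small, the $d_i$ form a basis, $1/\eta\le\|c_i\|=O(1)$, and $\hat c_i=u_i+O(\varepsilon_i)$. If also $H$ is symmetric and $\|H-H_i\|\le K\varepsilon_i$ for all $i$, then*

$$M_{ik}(H)=O(\varepsilon_{\max(i,k)}).$$

*All constants depend only on $q,\mu,\eta,K$.*

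*Proof.* For $i<k$ we have $d_k'u_i=d_i'u_k+u_k'(H_k-H_i)u_i=O(\varepsilon_i)$. Together with the hypothesis, this gives $d_k'u_i=O(\varepsilon_i)$ for every $k\ne i$. Since $d_i'u_i\ge\mu$, the matrix $(d_k'u_i)$ has a bounded inverse. Hence the $c_i$ exist and are bounded, and $d_i'c_i=1$ gives $\|c_i\|\ge1/\eta$.

The expansion $u_i=\sum_k(d_k'u_i)c_k$ now yields $\hat c_i=u_i+O(\varepsilon_i)$. Therefore $H\hat c_i=d_i+O(\varepsilon_i)$ and $M_{ik}(H)=O(\varepsilon_i)$. Since $\|c_i\|M_{ik}(H)$ is symmetric in $i$ and $k$, also $M_{ik}(H)=O(\varepsilon_k)$. ∎

For a run, put $e=(F(x)-F(z))^{1/2}$. This quantity decreases, and on the optimal face it is comparable to $\|x\|$. Let $\varepsilon_i$ be its value at the beginning of the step which created $d_i$.

LEMMA 3. *For every run there is $K\ge1$ such that, for all large $j$, we have $\max\{e,\|x\|\}\le K\max_i|y_i|$ and the following statements hold.*

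(a) *In an accelerating step, $|y_i^+|\le K\max_k\varepsilon_{\max(i,k)}|y_k|$.*

(b) *In a regular step, each of $|y_2|,\dots,|y_q|$ is at most doubled, and*

$$|y_*|\le K\max\Big\{e\max_{k\ge2}|y_k|,\ \ \chi\varepsilon_1|y_1|,\ \ \chi\varepsilon_1\max_{k\ge2}\varepsilon_k|y_k|\Big\}.$$

(c) *In a safeguarded step, $\|x^+-x\|\le K\|x\|^2$.*

*Proof.* We first verify the hypotheses of Lemma 2. The bounds on differences of mean Hessians follow from the Lipschitz condition. In an ordinary step, $u$ is orthogonal to the retained vectors. In a late safeguarded step, $\bar k\ne1$ because $0<|v_{\bar k}|<1/\beta$. Multiplication by $d_1'$ then shows that $\|c_1\pm v_{\bar k}c_{\bar k}\|\ge1/\eta$. Hence $d_i'u=O(|v_{\bar k}|)=O(e)$ for $i\ge2$.

Lemma 2 therefore applies for large $j$, to both $\bar G$ and $H$. Boundedness of the $c_i$ gives the first assertion, and (2) gives (a).

In an ordinary step, (3) and (4) give

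$$|y_*|=O(\chi\varepsilon_1|v_1|)+O(e\|x^+\|),\qquad \|x^+\|=O\big(|y_*|+\max_{k\ge2}|y_k|\big).$$

Absorb the term $O(e|y_*|)$ into the left side and estimate $v_1$ by (1). This proves (b) for ordinary steps.

In a safeguarded step, $v_1=O(e^2)$, and hence $u'g=O(e^2)$. The length of the step is $O(e^2)$ under Rule U by its formula. Under Rule E it is at most $|u'g|/\mu$. This proves (c), and (3) gives $y_*=O(e^2)$. By (1), $v_i-y_i=o(e)$ for all $i$, so $|y_{\bar k}|$ is comparable to $e$. It is the only retained coordinate which changes, and it changes by $O(e^2)$. Since $\bar k\ge2$, (b) follows. ∎

THEOREM 1. *Let Assumption I hold, and use Rule U or Rule E. For every policy and every run there is $\vartheta\in(0,1)$ such that $\|x_j-z\|\le\vartheta^{N_j}$ for all large $j$.*

*Proof.* Let $L=2^qK$, with $K$ from Lemma 3. At a sufficiently late iteration, $|y_i|<L^{-2}$ and $\varepsilon_i<L^{-1}$. For $\vartheta$ close enough to $1$, that iteration satisfies

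$$|y_i|\le2^{q-i}L^{-2}\vartheta^{a_i},\qquad \varepsilon_i\le L^{-1}\vartheta^{b_i}\qquad(1\le i\le q). \tag{7}$$

We show that (7) persists. It implies $\max\{e,\|x\|\}\le L^{-1}\vartheta^N$. This is the required bound on an appended $\varepsilon_q$, and it also gives the conclusion of the theorem.

By (5), the right side in Lemma 3(a) is at most $L^{-2}\vartheta^{a_i^+}$. By (6), the right side in Lemma 3(b) is at most $L^{-2}\vartheta^{a_*}$; for its third term we use $a_k+b_k\ge a_1$. Finally, a retained coordinate moves from place $i$ to place $i-1$, which allows for its possible doubling. ∎

**5. A Problem Which Is Worst for Every Policy.** To reverse Theorem 1 we must prevent cancellation in (2) and (3) for all policies simultaneously. In the following example every term is nonnegative.

THEOREM 2. *Fix $q\ge2$, $p\ge0$, and the parameters of the algorithm in [4]. There are a problem satisfying Assumption I, a nonempty open set of starting points in its optimal face, and $\vartheta\in(0,1)$ with the following property. If the initial $d_i$ are the coordinate vectors, then every policy, under either rule, produces a run with*

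$$\|x_j-z\|\ge\vartheta^{N_j}\qquad(j\ge0).$$

*On an open set containing $z$ and all the iterates, $F$ is a cubic polynomial.*

Here the initial vectors count as older than all later ones, and iteration $0$ is treated like any other.

*Proof.* Let $\mathbf 1\in\mathbb R^q$ be the vector of ones, let $h=\mathbf 1'x$, and let $\omega>0$ be small. Put

$$F(x)=\tfrac12\|x\|^2+\psi(h),\qquad \psi(h)=\tfrac16h^3-\tfrac12\omega h^2\quad(|h|\le\omega).$$

Extend $\psi$ to a $C^2$ function with $\psi''$ constant on each remaining half-line. Then Assumption I holds, $z=0$, and $G=I+O(\omega)$ everywhere. The mean Hessian over a segment in the slab $|h|\le\omega$ is

$$G_\tau=I+(\tau-\omega)\mathbf 1\mathbf 1',$$

where $\tau$ is the value of $h$ at the midpoint. Let every coordinate of $x_0$ lie between $\omega/(4q)$ and $\omega/(2q)$.

To obtain $p$ active constraints, adjoin variables $\xi_i\ge0$, add $\sum(\xi_i+\frac12\xi_i^2)$ to $F$, and start at $\xi=0$. The multiplier estimates remain $-1$, so no constraint is dropped. We may ignore these variables.

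Replacing $F(x)$ by $\Gamma^{-2}F(\Gamma x)$ and $x_0$ by $x_0/\Gamma$ rescales ordinary and accelerating steps, and has the effect of replacing $\beta$ by $\beta/\Gamma$ in the test. We may therefore assume $\beta=1/40$. Below, constants in $O$-terms depend only on $q$.

*The induction hypothesis.* Let $K_0$ be the constant in $\|\hat c_i-u_i\|\le K_0\varepsilon_i$ given by Lemma 2 for $K=q$, $\mu=\frac12$, $\eta=2$. Let $f_1,\dots,f_q$ be the coordinate vectors, renumbered cyclically at each regular step. We claim that at every iteration $d_i=G_{t_i}u_i$, with unit vectors $u_i$, and:

1. $d_i'u_k=0$ for $i<k$.
2. $\omega\ge t_1\ge\dots\ge t_q\ge h>0$, and $h\le t_1/2$.
3. $\|u_i-f_i\|\le2K_0(\omega-t_i)$.
4. $y_i\ge h^2/4$ for all $i$, and $t_ky_k\le\sqrt\omega\,y_i$ for $i<k$.
5. $y_i\le\sqrt\omega\,t_i$, unless $d_i$ is an initial vector.

These properties hold initially with $t_i=\omega$ and $u_i=f_i$. Suppose that they hold at iteration $j$. Lemma 2 applies with $\varepsilon_i=t_i$. Each of $u_i,d_i,c_i,\hat c_i$ equals $f_i+O(\omega)$, and hence

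$$h=(1+O(\omega))\sum_iy_i. \tag{8}$$

*The signs of the coefficients.* We show that for $0\le\tau\le h$,

$$M_{ik}(G_\tau)=t_l-\tau+O(\omega t_l),\qquad l=\max(i,k). \tag{9}$$

Let $i<k$. By property 1, the vectors $u_k,\dots,u_q$ span the orthogonal complement of $d_1,\dots,d_{k-1}$. This space contains $c_k$. Since $\hat c_k=u_k+O(t_k)$,

$$c_k=(1+O(\omega))u_k+\sum_{r>k}O(t_k)u_r .$$

For $r\ge k$ we have $c_i'd_r=0$, and so

$$c_i'G_\tau u_r=c_i'(G_\tau-G_{t_r})u_r=(\tau-t_r)(1+O(\omega)).$$

These two equations give (9) for $i<k$. The case $i>k$ follows from the symmetry of $\|c_i\|M_{ik}$. On the diagonal,

$$M_{ii}(G_\tau)=c_i'(G_{t_i}-G_\tau)u_i+c_i'G_\tau(u_i-\hat c_i).$$

The first term is $(t_i-\tau)(1+O(\omega))$. The second is $O(\omega t_i)$, because $G_\tau=I+O(\omega)$ and $\hat c_i'(u_i-\hat c_i)=-\frac12\|u_i-\hat c_i\|^2$. This proves (9).

Since $\bar G=G_{h/2}$ and $h\le t_q$, it follows that

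$$\tfrac13t_{\max(i,k)}\le M_{ik}(\bar G)\le2t_{\max(i,k)}. \tag{10}$$

*The tests of the algorithm.* Equations (1), (8), (10) and property 4 give

$$v_1=(1+O(\sqrt\omega))y_1\ge h^2/8,\qquad |v_{\bar k}|\le2h.$$

Thus $v_1>\beta v_{\bar k}^2$. The further test $|v_{\bar k}|<\gamma$ in [4] holds for small $\omega$, so a regular step is ordinary.

For $s=v_1c_1$ and for $s=\sum v_ic_i$, we have $g's=(1+O(\omega))\|s\|^2$. Hence the exact stepsize is $1+O(\omega)$, and

$$F(x)-F(x-s)=(\tfrac12+O(\omega))\,g's.$$

The Armijo parameter in [4] is less than $\frac12$, so the unit stepsize is accepted whenever it is tried. The iteration therefore has the form given in Section 2.

*An accelerating step.* By (2), (8) and (10),

$$y_i^+\ge\tfrac13\max_kt_{\max(i,k)}y_k, \tag{11}$$

and also

$$h^2/4\le y_i^+\le3t_ih,\qquad y_k^+\le6y_i^+\quad(i<k).$$

Consequently $0<h^+=O(\omega h)$, and properties 1–5 persist.

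*A regular step.* Here $h^+=h-(1+O(\sqrt\omega))y_1$, so $|h^+|<h$. The appended vector is $G_tu$, where $u=\hat c_1$ and $t=(h+h^+)/2$. We have $0<t<h\le t_1/2$. Equations (3), (4) and (9) give

$$y_*=u'g^++\tfrac12hh^+\,\mathbf 1'u,\qquad \tfrac13\chi t_1y_1\le u'g^+\le2\chi t_1y_1 .$$

The new basis and its dual are within $O(\omega)$ of the coordinate vectors. Expand $x^+$ in the new dual basis, multiply by $\mathbf 1'$, substitute for $y_*$, and solve for $h^+$. This yields

$$h^+=(1+O(\omega))\Big(u'g^++\sum_{k\ge2}y_k\Big)>0.$$

It follows that $t>\max\{h/2,h^+\}$, that $(h^+)^2/4\le y_*\le5\omega h$, and that

$$t\ge\tfrac13\max_iy_i,\qquad
y_*\ge\tfrac13\max\Big\{\chi t_1y_1,\ \big(\max_iy_i\big)\big(\max_{k\ge2}y_k\big)\Big\}. \tag{12}$$

Property 1 persists because $u$ is parallel to $c_1$. Property 3 follows from

$$\|u-f_1\|\le K_0t_1+2K_0(\omega-t_1)\le2K_0(\omega-t).$$

Properties 4 and 5 follow from the bounds just obtained, since $ty_*\le5\omega h^2\le20\omega y_i$ and $y_*\le10\omega t$.

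In property 2 it remains to check that $h^+\le t_1^+/2$. If an initial vector remains, then $t_1^+=\omega\ge2h$. Otherwise property 5 applies to every coordinate and gives $h^+\le2q\sqrt\omega\,t_1^+$. The induction is complete.

*Conclusion.* Each regular step replaces $t_1$ by a number at most $t_1/2$. Since $J$ is infinite, $x_j\to0$, and the sequence is a run. Put $\vartheta=\omega/(36q)$. The inequalities

$$y_i\ge9\vartheta^{a_i},\qquad t_i\ge3\vartheta^{b_i}$$

hold initially, and are preserved by (11), (12), (5) and (6). Since $\|x\|\ge\frac12\max_iy_i$, the theorem follows. ∎

Theorems 1 and 2 together give the order of every member of the class.

COROLLARY. *Under either rule, every policy satisfies $\rho(J)=\liminf_{j\to\infty}N_j^{1/T_j}$.*

**6. The Best Policy.** Let $J^{(m)}$ be the policy which repeats $q$ regular steps followed by $m$ accelerating steps. Thus $J^{(0)}$ uses no acceleration. Let $\theta>1$ solve $\theta^q=\theta+1$, and put

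$$\lambda_m=\frac{m+1+\sqrt{(m+1)^2+4}}2,$$

$$\rho_U=\max_{m\ge0}\lambda_m^{1/(qw+m)},\qquad
\rho_E=\max\Big\{\theta^{1/w},\ \max_{m\ge1}(m+2)^{1/(qw+m)}\Big\}.$$

The maxima exist because their terms exceed $1$ and tend to $1$.

THEOREM 3. *Let $q\ge2$ and $w>0$, and consider problems satisfying Assumption I.*

(a) *Under Rule U, every policy has $N_j=O(\rho_U^{T_j})$, and $\rho(J^{(m)})=\lambda_m^{1/(qw+m)}$.*

(b) *Under Rule E, every policy has $N_j=O(\rho_E^{T_j})$. Moreover $\rho(J^{(0)})=\theta^{1/w}$, and $\rho(J^{(m)})=(m+2)^{1/(qw+m)}$ for $m\ge1$.*

*Hence $\max_J\rho(J)$ equals $\rho_U$ under Rule U and $\rho_E$ under Rule E.*

*Proof.* Write $J=\{l_1<l_2<\cdots\}$ and $B_k=N_{l_k}$. We bound $N_j$ at regular iterations, with a constant depending on $J$ only through $l_1,\dots,l_{2q}$. This suffices, because adjoining an index $j>l_{2q}$ to $J$ changes neither $N_j$ nor $T_j$.

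The pair appended at iteration $l_k$ has second entry $B_k$, and it is in first place at iteration $l_{k+q}$. By (5), each intervening accelerating step raises its first entry by at most $B_k$.

(a) Let $P_k\ge B_k$ be the value of $a_1$ at iteration $l_k$. For $k>q$, the pair appended then has first entry at most $P_k+B_{k-q}$. If there are $m$ accelerating steps between $l_k$ and $l_{k+q}$, then

$$P_{k+q}\le(m+1)P_k+P_{k-q}.$$

The symmetric matrix $\begin{pmatrix}m+1&1\\1&0\end{pmatrix}$ has norm $\lambda_m$. Hence

$$\|(P_{k+q},P_k)\|\le\rho_U^{\,qw+m}\|(P_k,P_{k-q})\|.$$

Since $qw+m=T_{l_{k+q}}-T_{l_k}$, iteration gives the bound.

For $J^{(m)}$, suppose that a cycle starts with all pairs equal to $(X,Y)$, where $Y\le X$. The regular steps turn them into $(X+Y,X)$, and the accelerating steps turn these into $((m+1)X+Y,X)$. The growth rate per cycle is therefore $\lambda_m$.

(b) Put $S_k=N_{l_k}+N_{l_k+1}\ge2B_k$. By Lemma 1(b), the pair appended at $l_k$ is $(S_k,B_k)$. Let $r=\rho_E^w\ge\theta$. Then

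$$r^q\ge r+1,\qquad r^{1-q}\le\frac{\theta}{\theta+1}\le\frac23 .$$

Let $W_k=C\rho_E^{T_{l_k}}$, with $C$ so large that $S_k\le W_k$ for $k\le2q$. We prove $S_k\le W_k$ for all $k$ by induction.

Let $k>q$, and assume the inequality for all indices below $k+q$. Let there be $m_1$ accelerating steps between $l_k$ and $l_{k+1}$, and $m_2$ between $l_{k+1}$ and $l_{k+q}$. By the definition of $\rho_E$,

$$W_{k+q}\ge(m_1+m_2+2)W_k. \tag{13}$$

Each of the first $m_1$ steps raises $N$ by the amount

$$b=B_{k+1-q}\le\tfrac12W_{k+1-q}\le\tfrac12r^{1-q}W_k\le\tfrac13W_k .$$

Write $(m_1-1)_+=\max\{m_1-1,0\}$. By Lemma 1(b), after these steps the pair appended at $l_k$ has first entry $S_k+(m_1-1)_+b$. Thus

$$B_{k+1}=S_k-B_k+m_1b,\qquad B_{k+q}\le S_k+(m_1-1)_+b+m_2B_k. \tag{14}$$

Also, $N_{l_{k+q}+1}$ is the current first entry of the pair appended at $l_{k+1}$.

*Case 1: $m_2=0$.* That entry is still $S_{k+1}$, so $S_{k+q}=B_{k+q}+S_{k+1}$. If $m_1=0$, then

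$$S_{k+q}\le(1+r)W_k\le r^qW_k=W_{k+q}.$$

If $m_1\ge1$, then (13) and (14) give

$$S_{k+q}\le\tfrac13(m_1+2)W_k+W_{k+1}\le\big(\tfrac13+r^{1-q}\big)W_{k+q}\le W_{k+q}.$$

*Case 2: $m_2\ge1$.* After the last accelerating step, the first entries of the two pairs differ by $B_{k+1}-B_k$. Hence

$$
\begin{aligned}
S_{k+q}&=2B_{k+q}+B_{k+1}-B_k\\
&\le3S_k+2(m_2-1)B_k+3m_1b\\
&\le(m_1+m_2+2)W_k\le W_{k+q}.
\end{aligned}
$$

This proves the bound.

For $J^{(0)}$, Lemma 1(b) gives $N_{j+q}=N_j+N_{j+1}$, so $N_j$ is comparable to $\theta^j$. For $m\ge1$, suppose that a cycle starts with all pairs equal to $(X,Y)$. After the regular steps, $a=(2X,\dots,2X,3X)$ and all $b_i=X$. The accelerating steps then make every pair $((m+2)X,X)$. The Corollary gives the stated orders. ∎

*Remark.* The problem and starting points in Theorem 2 do not depend on $J$. The bounds $\rho_U$ and $\rho_E$ therefore also hold if the policy is chosen during the computation, by any rule whatever. Part (b) with $m=1$ shows that the exponent three in the cubic rate of [4] cannot be raised.

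We next determine how much is lost by alternating.

THEOREM 4. *Let $q\ge2$ and $J=\{0,2,4,\dots\}$, and let $\nu>1$ solve*

$$(\nu-1)(\nu^q-1)=\nu .$$

*Under either rule and for every $w>0$,*

$$\rho(J)=\nu^{1/(w+1)}<\rho(J^{(q)}).$$

*For $w=1$ and $q\to\infty$,*

$$\ln\rho(J)\sim\frac{\ln q}{2q},\qquad \ln\rho_U\sim\ln\rho_E\sim\frac{\ln q}{q}.$$

*Proof.* The function $(1-1/\nu)(\nu^q-1)$ is increasing for $\nu>1$, so the root is unique and lies in $(1,2)$. Put $\Lambda=\nu^q$ and $c=\Lambda-1$. Then $c+\nu=\nu c$.

Start the recursion from $b_i=\nu^{i-1}$, $a_i=c+b_i$. The regular step appends the second entry $N=\nu^q$, and so multiplies the vector $b$ by $\nu$. Under either rule $a_*\ge c+2$, so the new $a_1=c+\nu$ is the least of the $a_i$. The accelerating step then gives $a_i=\nu c+\nu^i$. Two steps have multiplied the whole state by $\nu$. By monotonicity, homogeneity and the Corollary, $\rho(J)=\nu^{1/(w+1)}$.

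Next,

$$(\Lambda-1)^2=\sum_{i=1}^q\nu^i<2+(q-1)\Lambda .$$

Thus $\Lambda^2<(q+1)\Lambda+1$, and $\Lambda<\lambda_q<q+2$. Theorem 3 gives $\rho(J)<\rho(J^{(q)})$.

The same inequality gives $\nu-1=O(q^{-1}\ln q)$. Since $\Lambda>1/(\nu-1)$, we obtain $\ln\Lambda\sim\ln q$. Finally, for $w=1$ we have $\rho_U\le\rho_E\le(q+2)^{1/q}$. Here we use $\theta^q<3$ and, for $m>q$, the fact that $(m+2)^{1/m}$ decreases. The choice $m=\lceil q/\ln q\rceil$ gives the matching lower estimate for $\ln\rho_U$. ∎

The equation for $\nu$ can be written as

$$1=\nu^{-1}+\nu^{-q}+\nu^{-2q}+\nu^{-3q}+\cdots .$$

The estimate in [4, Theorem 4] corresponds to keeping two terms of this series. The conditional estimate in [4, Theorem 6] corresponds to keeping three. The full series gives a larger order and needs no additional hypothesis.

**7. Failure of Superlinear Convergence at Every Step.** The conclusion of [4, Theorem 6] that every step is superlinear does need its additional hypothesis. No other policy avoids the difficulty.

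THEOREM 5. *Let $q\ge2$ and let $J$ be any policy. There are a $C^\infty$ function on $\mathbb R^q$ satisfying Assumption I and a run of the algorithm in [4], under Rule U, such that*

$$\|x_{j+1}-z\|/\|x_j-z\|\to1$$

*along an infinite sequence of iterations.*

*Proof.* We construct $F$ while running the algorithm. Begin with $F=\frac12\|x\|^2$ and $x_0\ne0$. At each stage, $F$ will equal $\frac12\|x-\bar z\|^2$ plus a constant near the level set $\{x:F(x)\le F(x_j)\}$, where $\bar z$ is its current minimizer. Call a step a *hit* if it arrives at $\bar z$.

Fix a smooth function $\varphi$ which equals $1$ for $\|x\|\le\frac12$ and vanishes for $\|x\|\ge1$. At the $l$th hit, before the new gradient is evaluated, add to $F$ the term

$$\varphi\big((x-\bar z)/r\big)\,\zeta'(x-\bar z).$$

Choose $r$ so that the closed ball of radius $r$ about $\bar z$ lies in the quadratic region and contains no other point at which $F$ or $g$ has been evaluated. Choose $\zeta\ne0$ parallel to the most recent regular step, counting the present step; if there has been none, any direction will do. Take $\|\zeta\|<r/4$, and so small that the derivatives of the added term of orders at most $l+2$ have norm at most $2^{-l-1}$.

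The addition changes no value already used. The new minimizer is $\bar z-\zeta$, and the new level set is the ball of radius $\|\zeta\|$ about it. Near that ball $F$ again has the required form.

The added terms converge with all derivatives. The resulting $C^\infty$ function has Hessian eigenvalues in $[\frac12,\frac32]$. Applied to it, the algorithm produces the constructed sequence, and no gradient vanishes. By the results of [4] quoted in Section 2, this sequence is a run. By the choice of $\zeta$, the gradient difference over each regular step is parallel to that step.

Suppose that only finitely many steps are safeguarded. An ordinary step is orthogonal to the retained $d_i$. Hence the $d_i$ are eventually mutually orthogonal, and each $c_i$ is parallel to $d_i$.

There must then be infinitely many hits. Otherwise the $d_i=c_i$ would eventually be orthonormal, and either one accelerating step or at most $q$ consecutive regular steps would produce another hit.

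After a late hit, the gradient $\zeta$ is parallel to $d_q$. Accelerating steps preserve this property, whether or not they are hits. At the next regular step, therefore, $v_1=0$, and the step is safeguarded. This is a contradiction.

Thus infinitely many steps are safeguarded, and Lemma 3(c) completes the proof. ∎

**8. Numerical Values.** Table 1 evaluates the formulas of Theorems 3 and 4 for $w=1$. The number in parentheses is the $m$ of an optimal policy $J^{(m)}$.

TABLE 1. *Worst-case R-order per iteration*

| $q$ | Alternation, either rule | Best, Rule U | Cubic cycle, Rule E | Best, Rule E |
|---|---|---|---|---|
| 2 | 1.3424 | 1.3481 (2) | 1.4422 | 1.6180 (0) |
| 3 | 1.2486 | 1.2720 (3) | 1.3161 | 1.3247 (0) |
| 4 | 1.1993 | 1.2290 (3) | 1.2457 | 1.2599 (2) |
| 10 | 1.1002 | 1.1311 (7) | 1.1050 | 1.1388 (6) |
| 100 | 1.0173 | 1.0269 (37) | 1.0109 | 1.0271 (35) |

Under Rule E, acceleration cannot raise the worst-case R-order when $q=2$ or $3$. The cubic cycle never has the best R-order, since $3^{1/3}<\theta$ for $q=2$ and $3^{1/(q+1)}<4^{1/(q+2)}$ for $q\ge3$. On the problem of Theorem 2, as the tolerance tends to zero, alternation needs about $1.55$ times as many iterations as the best Rule U policy when $q=100$. By Theorem 4 this factor tends to $2$ as $q\to\infty$.
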